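# A short proof of sample-efficient recovery in noisy inductive matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive matrix completion (IMC) asks for a low-rank matrix whose row and column spaces lie in known feature spaces. The main theorem of Yang and Ma (2026) states that spectrally initialized projected gradient descent solves noisy IMC at a linear rate, with a sample size proportional to the effective feature dimension. We give a short, self-contained proof. Curvature, gradient size and noise are all compared with one residual. The only nonlinear sampling estimate follows from Jensen's inequality for two Gaussian measures.

The proof gives the full statement, under weaker conditions on the noise and step size, whenever the aspect ratio is $O(\log n)$, where $n$ is the larger dimension. A counterexample shows that the statement is false for larger aspect ratios. The same proof covers every aspect ratio if one either adds a necessary term to the sample size or gives each factor its own projection radius.

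## 1 Introduction

In matrix completion, one estimates a rank-$r$ matrix $L^\star\in\mathbb R^{n_1\times n_2}$ from
$$M=\mathcal P_\Omega(L^\star+E),$$
where $E$ is noise and $\Omega$ contains each position independently with probability $p$. In the inductive version, one also knows matrices $X,Y$ with $L^\star=XZ^\star Y^\top$. Only the small core $Z^\star$ is unknown, so far fewer entries should suffice.

Theorem 1 of Yang and Ma (2026) asserts that projected gradient descent achieves this saving in the presence of noise. Their proof expands the curvature and smoothness of the loss term by term. Its central task is to bound, uniformly, the sampled norm of a product of two factor errors. That step has a gap. The proof of their Lemma 11 (Appendix E.2, version of June 9, 2026) replaces a row norm by its maximum inside a sum whose weights $\mathbf 1_{(i,j)\in\Omega}-p$ have both signs. This leads to two questions.

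> *Is there a short and complete proof of the theorem?*
>
> *Does the theorem hold for matrices of every shape?*

### 1.1 Our Contributions

**A short proof.** Theorem 1 contains the statement of Yang and Ma for square matrices and, more generally, for aspect ratios $O(\log n)$. With a separate projection radius for each factor, it gives their statement for every shape. The proof consists of Section 3.2 and Appendices A–C. It uses none of their lemmas, and the only concentration theorem it quotes is the matrix Bernstein inequality.

**The role of the aspect ratio.** Yang and Ma use one projection radius for both factors. For this choice, Theorem 1 requires an additional sample term that is linear in the aspect ratio. Theorem 2 shows that the term cannot be removed, even at rank one with deterministic noise. Their theorem therefore cannot be proved verbatim for all shapes.

### 1.2 Related Work

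**Nonconvex matrix completion.** Like Yang and Ma, we combine an initialization bound with a regularity condition, following Candès et al. (2015), Chen and Wainwright (2015), and Zheng and Lafferty (2016). Inequality (7) is a variant of a lifting inequality of Tu et al. (2016). The expansion in Appendix B is in the style of Ge et al. (2017). Without side-information, the product of two errors is controlled by a random graph estimate of Keshavan et al. (2010), whose sample size scales with the ambient dimension.

**Inductive matrix completion.** Zhang et al. (2018) obtain linear convergence in the noiseless case with sample size nearly linear in the feature dimension. They use separate projection radii, and they draw fresh samples until the error is small. Chen et al. (2022) treat noise at an ambient sample size. Our Lemma 1 is a standard calculation of the kind found in Recht (2011) and Chen (2015).

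**Change of measure.** Lemma 2 combines two existing ideas. The division into light and heavy pairs goes back to Friedman, Kahn and Szemerédi (1989). Obtaining uniformity from relative entropy is the PAC-Bayesian method (McAllester, 1999; Catoni, 2007). Its Gaussian form was used for margin bounds by Langford and Shawe-Taylor (2002), and for random matrices and tensors by Oliveira (2016) and Zhivotovskiy (2024). We apply it with the factor error placed in the covariance of the Gaussian, which avoids any loss in the rank.

### 1.3 Organization

Section 2 fixes the model and the algorithm. Section 3 states the guarantee and derives it from four lemmas, which are proved in Appendices A–C. Section 4 gives the counterexample, which is verified in Appendix D and is not needed for the guarantee. Section 5 lists open questions.

### 1.4 Notation

The symbols $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ denote the spectral (or Euclidean) and Frobenius norms. The map $\mathcal P_\Omega$ erases the entries outside $\Omega$. Put $n=n_1\vee n_2\ge2$, $n_{\min}=n_1\wedge n_2$ and $N=n_1n_2p$. For an array $(H_{ij})$, write
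$$\widehat{\mathbb E}H=\frac1N\sum_{(i,j)\in\Omega}H_{ij},\qquad \overline{\mathbb E}H=\frac1{n_1n_2}\sum_{i,j}H_{ij}.$$
The letter $C$ denotes a sufficiently large absolute constant.

## 2 Problem Setup

### 2.1 Model formulation

Let $X\in\mathbb R^{n_1\times a_1}$ and $Y\in\mathbb R^{n_2\times a_2}$ have orthonormal columns, and let $L^\star=XZ^\star Y^\top$. The core has rank $r$ and compact SVD $Z^\star=U^\star\Sigma^\star V^{\star\top}$. Its extreme nonzero singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

Let $x_i^\top$ be the rows of $\sqrt{n_1}X$ and $y_j^\top$ the rows of $\sqrt{n_2}Y$. Then $\overline{\mathbb E}x_ix_i^\top=I$ and $\overline{\mathbb E}y_jy_j^\top=I$. In this notation, the assumptions of Yang and Ma read as follows.

**Assumption 1.** Each position belongs to $\Omega$ independently with probability $p$. For all $i,j$,
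$$\|U^{\star\top}x_i\|^2\le\mu_0r,\qquad \|V^{\star\top}y_j\|^2\le\mu_0r,\qquad \|x_i\|^2\le\mu_1a_1,\qquad \|y_j\|^2\le\mu_2a_2.$$

The effective dimension is $m=\mu_1a_1\vee\mu_2a_2$. The noise enters through
$$W=p^{-1}X^\top\mathcal P_\Omega(E)Y,\qquad \gamma_E=\|W\|.$$

### 2.2 Main Algorithm: Projected Gradient Descent

Stack $A\in\mathbb R^{a_1\times r}$ and $B\in\mathbb R^{a_2\times r}$ as $F=[A;B]$. The loss is
$$f(F)=\frac1{2p}\|\mathcal P_\Omega(XAB^\top Y^\top-M)\|_{\mathrm F}^2+\frac1{16}\|A^\top A-B^\top B\|_{\mathrm F}^2.$$
Let $U^0\Sigma^0V^{0\top}$ be a top-$r$ SVD of $\widetilde Z=p^{-1}X^\top MY$, and set $F^0=[A^0;B^0]=[U^0;V^0](\Sigma^0)^{1/2}$. The iteration is
$$F^1=\mathcal P_{\mathcal C}(F^0),\qquad F^{t+1}=\mathcal P_{\mathcal C}\big(F^t-\eta\nabla f(F^t)\big),\qquad L^t=XA^tB^{t\top}Y^\top.$$
Here $\mathcal P_{\mathcal C}$ is the Euclidean projection onto the compact convex set
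$$\mathcal C=\Big\{F:\ \max_i\|A^\top x_i\|\le2\sqrt{\alpha_1\mu_0r}\,\|A^0\|,\ \ \max_j\|B^\top y_j\|\le2\sqrt{\alpha_2\mu_0r}\,\|A^0\|\Big\}.$$
We write $\alpha=\alpha_1\alpha_2$ and treat two choices together.

- **Common radius:** $\alpha_1=n_1/n_{\min}$ and $\alpha_2=n_2/n_{\min}$. This is exactly the algorithm of Yang and Ma, and $\alpha$ is the aspect ratio $n/n_{\min}$.
- **Separate radii:** $\alpha_1=\alpha_2=\alpha=1$.

In both cases one of $\alpha_1,\alpha_2$ equals $1$. For square matrices the two choices coincide.

## 3 Recovery Guarantee

### 3.1 Main Result

**Theorem 1.** *There are absolute constants $C_{\rm sample},C_{\rm noise}>0$ with the following property. Suppose Assumption 1 holds and*
$$N\ge C_{\rm sample}\,\kappa^2\mu_0r^2m\,(\log n+\alpha\mu_0).\tag{1}$$
*Then, with probability at least $1-2n^{-10}$, whenever*
$$\gamma_E\le C_{\rm noise}\frac{\sigma_{\min}}{\sqrt r}\qquad\text{and}\qquad 0<\eta\le\frac1{200\,\alpha\mu_0r\sigma_{\max}},\tag{2}$$
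*the iterates satisfy, for all $t\ge1$ and with $\rho=(1-\eta\sigma_{\min}/20)^{1/2}$,*
$$\|L^t-L^\star\|_{\mathrm F}\le70\Big[\rho^{t-1}+\sqrt\kappa\,\frac{\gamma_E}{\sigma_{\min}}\Big]\|L^\star\|_{\mathrm F}.\tag{3}$$

**Comparison with the original statement.** Yang and Ma assert (3), with an absolute constant $C_{\mathrm F}$ in place of $70$ and the same $\rho$, under the conditions
$$N\gtrsim\kappa^2\mu_0^2r^2m\log n,\qquad \gamma_E\lesssim\frac{\sigma_{\min}}{\sqrt{\kappa r}},\qquad \eta\le\frac1{480000\,(n/n_{\min})^2\mu_0^2r^2\kappa\sigma_{\max}}.\tag{4}$$
The last two conditions imply (2). The first implies (1) whenever $\alpha=O(\log n)$. With separate radii this is automatic. With the common radius, Section 4 shows that it cannot be dispensed with.

### 3.2 Analysis

Dividing $L^\star$ and $E$ by $\sigma_{\min}$, and multiplying $\eta$ by $\sigma_{\min}$, divides every $F^t$ by $\sqrt{\sigma_{\min}}$. We may therefore assume $\sigma_{\min}=1$. Fix
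$$\varepsilon=10^{-8},\qquad C_{\rm noise}=\varepsilon/23,\qquad K=16\mu_0r\kappa.$$
Call $[A;B]$ *bounded* if $\|A^\top x_i\|^2\le\alpha_1K$ and $\|B^\top y_j\|^2\le\alpha_2K$ for all $i,j$.

Let $F^\star=[U^\star;V^\star](\Sigma^\star)^{1/2}$. Given $F$, let $\bar F=[\bar A;\bar B]$ be a matrix nearest to $F$ in Frobenius norm among the $F^\star O$ with $O$ orthogonal. Put $\Delta=[\Delta_A;\Delta_B]=F-\bar F$. Define the sampling operator and tangent space by
$$\mathcal AZ=p^{-1/2}\mathcal P_\Omega(XZY^\top),\qquad T=\{U^\star B^\top+AV^{\star\top}:A\in\mathbb R^{a_1\times r},\ B\in\mathbb R^{a_2\times r}\}.$$
Thus $\|\mathcal AZ\|_{\mathrm F}^2=\widehat{\mathbb E}(x_i^\top Zy_j)^2$.

All the probability is in the following two lemmas, proved in Appendix C. Condition (1) implies both sample size hypotheses.

**Lemma 1.** *If $N\ge C\kappa^2\mu_0r^2m\log n$, then with probability at least $1-n^{-10}$:*

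- *(a) $\widehat{\mathbb E}x_ix_i^\top\preceq2I$ and $\widehat{\mathbb E}y_jy_j^\top\preceq2I$;*
- *(b) $\|Z\|_{\mathrm F}\le\sqrt2\,\|\mathcal AZ\|_{\mathrm F}$ for all $Z\in T$;*
- *(c) $\|\mathcal A^*\mathcal AZ^\star-Z^\star\|\le\varepsilon/(12\sqrt r)$.*

**Lemma 2.** *If $N\ge CKm(\alpha K+\log n)$, then with probability at least $1-n^{-10}$, every bounded $\Delta$ with $\|\Delta\|_{\mathrm F}\le\varepsilon$ satisfies*
$$\|\mathcal A(\Delta_A\Delta_B^\top)\|_{\mathrm F}\le\|\Delta\|_{\mathrm F}/100.$$

The next two lemmas are deterministic. They are proved in Appendices A and B.

**Lemma 3 (Initialization).** *Assume (2) and the conclusions of Lemma 1. Then $\|\Delta^1\|_{\mathrm F}\le\varepsilon$ and $1.5\sqrt\kappa\le2\|A^0\|\le3\sqrt\kappa$. For every $F\in\mathcal C$, we have $\bar F\in\mathcal C$, and both $F$ and $\Delta$ are bounded.*

**Lemma 4 (Regularity condition).** *Assume (2) and the conclusions of Lemmas 1 and 2. If $F\in\mathcal C$ and $\|\Delta\|_{\mathrm F}\le\varepsilon$, then*
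$$2\langle\nabla f(F),\Delta\rangle-\eta\|\nabla f(F)\|_{\mathrm F}^2\ge\tfrac1{20}\|\Delta\|_{\mathrm F}^2-25r\gamma_E^2.$$

**Proof of Theorem 1.** Suppose $\|\Delta^t\|_{\mathrm F}\le\varepsilon$, as is true for $t=1$. Projection does not increase the distance to $\bar F^t\in\mathcal C$, so Lemma 4 gives
$$\|\Delta^{t+1}\|_{\mathrm F}^2\le\|\Delta^t-\eta\nabla f(F^t)\|_{\mathrm F}^2\le\rho^2\|\Delta^t\|_{\mathrm F}^2+(1-\rho^2)\,500r\gamma_E^2.\tag{5}$$
Since $500r\gamma_E^2\le\varepsilon^2$, the right side is at most $\varepsilon^2$. Hence (5) holds for all $t$, and
$$\|\Delta^t\|_{\mathrm F}\le\varepsilon\rho^{t-1}+23\sqrt r\,\gamma_E.\tag{6}$$
Finally,
$$\|L^t-L^\star\|_{\mathrm F}=\|\Delta_A^tB^{t\top}+\bar A^t\Delta_B^{t\top}\|_{\mathrm F}\le3\sqrt\kappa\,\|\Delta^t\|_{\mathrm F}.$$
Together with (6) and $\|L^\star\|_{\mathrm F}\ge\kappa\vee\sqrt r$, this proves (3). ∎

## 4 Highly Rectangular Matrices

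When $n_1\gg n_2$, the common radius constrains $A$ only weakly. A small group of rows can then take very large values at little cost, because the few columns observed with those rows can shrink to compensate.

### 4.1 Setup

Fix any $C_{\mathrm F}\ge1$ and an integer $q\ge400C_{\mathrm F}^2$. Let $k\to\infty$ through multiples of $q$, and let $\alpha=\alpha(k)$ be integers with $\alpha/\log k\to\infty$ and $\alpha/k\to0$. Set
$$n_1=\alpha k,\qquad n_2=k,\qquad d=\alpha/(100q)^2,\qquad p=d/n_1.$$
Let $\mathcal I$ be the first $\alpha$ rows and $\mathcal J$ the first $k/q$ columns. The columns of $X$ are the normalized indicators of $\mathcal I$ and of its complement. The columns of $Y$ are the normalized indicators of $\mathcal J$ and of each singleton outside $\mathcal J$. Take
$$L^\star_{ij}=(n_1n_2)^{-1/2},\qquad E_{ij}=\sqrt\alpha\,L^\star_{ij}\,\mathbf 1\{(i,j)\in\mathcal I\times\mathcal J\}.$$
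Then $r=\kappa=\mu_0=\sigma_{\min}=\|L^\star\|_{\mathrm F}=1$, $m=k$ and $N=dk$. In particular, $N/(m\log n)\to\infty$.

### 4.2 Main Result

**Theorem 2.** *For these instances, the following holds with probability tending to one. We have $\gamma_E\le2\sqrt{\alpha/(qk)}=o(1)$, and for every $0<\eta\le\alpha^{-2}$ the iterates with the common radius satisfy*
$$\liminf_{t\to\infty}\|L^t-L^\star\|_{\mathrm F}>C_{\mathrm F}\gamma_E.$$

The proof is in Appendix D.

**Sharpness of the aspect ratio term.** Whatever constants are chosen in (4), these instances eventually satisfy its sample and noise conditions. Yet the asserted error bound fails for every step size that (4) allows. Moreover, $N$ is a constant multiple of $\alpha m$, so the linear dependence on $\alpha$ in (1) is optimal.

## 5 Discussion

Our argument leaves two questions open.

- **Removing the projection.** Lemma 2 needs both factor errors to be bounded. The question of Yang and Ma about unprojected gradient descent therefore remains.
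- **Other noise models.** Theorem 2 uses biased noise. It does not decide whether the common radius needs the extra samples when the noise is absent, or independent and centered.

## A Analysis for spectral initialization

Let $J=\operatorname{diag}(I_{a_1},-I_{a_2})$. For any $F$, put
$$D=AB^\top-Z^\star,\qquad S=F^\top JF=A^\top A-B^\top B.$$
The following inequality serves for both initialization and descent:
$$\|\Delta\|_{\mathrm F}\le h:=\big(4\|D\|_{\mathrm F}^2+\|S\|_{\mathrm F}^2\big)^{1/2}.\tag{7}$$

To prove it, let $P=F+\bar F$ and $G=FF^\top-\bar F\bar F^\top=\frac12(\Delta P^\top+P\Delta^\top)$. Optimal alignment makes $\bar F^\top F$ symmetric and positive semidefinite. Hence $P^\top\Delta$ is symmetric and $P^\top P\succeq\bar F^\top\bar F\succeq2I$. This gives
$$\|G\|_{\mathrm F}^2=\tfrac12\|\Delta P^\top\|_{\mathrm F}^2+\tfrac12\operatorname{tr}\big((P^\top\Delta)^2\big)\ge\|\Delta\|_{\mathrm F}^2.$$
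The off-diagonal blocks of $G$ are $D$ and $D^\top$, and $\bar F^\top J\bar F=0$. Therefore
$$\|G\|_{\mathrm F}^2-4\|D\|_{\mathrm F}^2=\operatorname{tr}(JGJG)=\|S\|_{\mathrm F}^2-2\|F^\top J\bar F\|_{\mathrm F}^2\le\|S\|_{\mathrm F}^2,$$
which proves (7).

**Proof of Lemma 3.** Since $\widetilde Z=\mathcal A^*\mathcal AZ^\star+W$, Lemma 1(c) and (2) give $\|\widetilde Z-Z^\star\|\le\varepsilon/(6\sqrt r)$. Truncation to rank $r$ at most doubles this error. At $F^0$ we have $S=0$ and $\operatorname{rank}D\le2r$, so (7) yields
$$\|\Delta^0\|_{\mathrm F}\le4\sqrt{2r}\,\|\widetilde Z-Z^\star\|\le\varepsilon.$$
Also $\|A^0\|^2=\|\widetilde Z\|$ is within $\varepsilon$ of $\kappa$, so $1.5\sqrt\kappa\le2\|A^0\|\le3\sqrt\kappa$.

Assumption 1 gives $\|\bar A^\top x_i\|,\|\bar B^\top y_j\|\le\sqrt{\mu_0r\kappa}$ for every rotation $\bar F$ of $F^\star$. Thus all these rotations lie in $\mathcal C$, and so $\|\Delta^1\|_{\mathrm F}\le\|\Delta^0\|_{\mathrm F}$. For $F\in\mathcal C$, both $\|A^\top x_i\|$ and $\|\Delta_A^\top x_i\|$ are at most $4\sqrt{\alpha_1\mu_0r\kappa}=\sqrt{\alpha_1K}$. The second factor is treated in the same way. ∎

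## B Proof of regularity condition

Keep $D,S,h$ from Appendix A, and define the residual $R\ge0$ by
$$R^2=\|\mathcal AD\|_{\mathrm F}^2+\tfrac18\|S\|_{\mathrm F}^2,\qquad\text{so that}\qquad f=\tfrac12R^2-\langle W,D\rangle+\text{const}.$$
Put $Q=\Delta_A\Delta_B^\top$ and $Q'=\Delta^\top J\Delta$. By Lemma 3, $F$ and $\Delta$ are bounded. Lemma 2, the bound $\|\Delta\|_{\mathrm F}\le\varepsilon$ and (7) give
$$\|\mathcal AQ\|_{\mathrm F},\ \|Q\|_{\mathrm F},\ \|Q'\|_{\mathrm F}\le h/100.\tag{8}$$

**Controlling the error.** Since $D-Q=\bar A\Delta_B^\top+\Delta_A\bar B^\top\in T$, Lemma 1(b) and (8) give
$$\|D\|_{\mathrm F}\le\sqrt2\,\|\mathcal A(D-Q)\|_{\mathrm F}+\|Q\|_{\mathrm F}\le\sqrt2\,\|\mathcal AD\|_{\mathrm F}+h/40.$$
Hence $h\le\sqrt8R+h/20$, and so
$$\|\Delta\|_{\mathrm F}\le h\le3R.\tag{9}$$

**Controlling the curvature.** The derivatives of $D$ and $S$ at $F$ in the direction $\Delta$ are $D+Q$ and $S+Q'$. Consequently
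$$\langle\nabla f,\Delta\rangle=R^2+\Big[\langle\mathcal AD,\mathcal AQ\rangle+\tfrac18\langle S,Q'\rangle\Big]-\langle W,D+Q\rangle.$$
By Cauchy–Schwarz, (8) and (9), the bracket has absolute value at most $R^2/20$. The matrix $D+Q=\Delta_AB^\top+A\Delta_B^\top$ has rank at most $2r$ and Frobenius norm at most $0.51h\le2R$. Thus
$$\langle\nabla f,\Delta\rangle\ge\tfrac{19}{20}R^2-3\sqrt r\,\gamma_ER\ge\tfrac34R^2-12r\gamma_E^2.\tag{10}$$

**Controlling the gradient.** Take a direction $V=[V_A;V_B]$ with $\|V\|_{\mathrm F}=1$. The derivatives of $D$ and $S$ are now $\dot D=V_AB^\top+AV_B^\top$ and $\dot S=V^\top JF+F^\top JV$. Boundedness of $F$ and Lemma 1(a) give
$$\|\mathcal A(V_AB^\top)\|_{\mathrm F}^2\le\alpha K\,\widehat{\mathbb E}\|V_A^\top x_i\|^2\le2\alpha K\|V_A\|_{\mathrm F}^2.$$
The same argument applies to $AV_B^\top$, so $\|\mathcal A\dot D\|_{\mathrm F}\le2\sqrt{\alpha K}$. Averaging the row bounds gives $\|F\|_{\mathrm F}^2\le2\alpha K$. Since $\|\dot S\|_{\mathrm F}\le2\|F\|_{\mathrm F}$ and $|\langle W,\dot D\rangle|\le\gamma_E\|F\|_{\mathrm F}$,
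$$\langle\nabla f,V\rangle=\langle\mathcal AD,\mathcal A\dot D\rangle+\tfrac18\langle S,\dot S\rangle-\langle W,\dot D\rangle\le\sqrt{\alpha K}\,(3R+\sqrt2\,\gamma_E).$$
Therefore $\|\nabla f\|_{\mathrm F}^2\le11\alpha K(R^2+\gamma_E^2)$. By (2), $11\alpha K\eta\le1$. Combining this with (10) and (9),
$$2\langle\nabla f,\Delta\rangle-\eta\|\nabla f\|_{\mathrm F}^2\ge\tfrac12R^2-25r\gamma_E^2\ge\tfrac1{18}\|\Delta\|_{\mathrm F}^2-25r\gamma_E^2.$$
This proves Lemma 4. ∎

## C Supporting Lemmas

### C.1 Proof of Lemma 1

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $G_l$ be independent centered $d_1\times d_2$ matrices with $\|G_l\|\le b$. Suppose $\sum\mathbb EG_lG_l^\top$ and $\sum\mathbb EG_l^\top G_l$ have norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum G_l\Big\|\ge\theta\Big)\le(d_1+d_2)\exp\Big(-\frac{\theta^2/2}{v+b\theta/3}\Big).$$

Set $\beta=2\mu_0rm$ and $\theta=\varepsilon/(12\kappa\sqrt r)$. Consider fixed matrices $H_{ij}$, with both dimensions at most $n^2$, such that
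$$\|H_{ij}\|,\quad\|\overline{\mathbb E}HH^\top\|,\quad\|\overline{\mathbb E}H^\top H\|\ \le\ \beta.$$
Apply the inequality to $(\mathbf 1_{(i,j)\in\Omega}-p)H_{ij}/N$, with $b=v=\beta/N$. It gives $\|\widehat{\mathbb E}H-\overline{\mathbb E}H\|\le\theta$, except with probability at most $2n^2e^{-3N\theta^2/(8\beta)}\le n^{-10}/4$. Four choices of $H$ prove the lemma.

For (a), take $x_ix_i^\top$ and $y_jy_j^\top$. For (b), take the operator $w_{ij}\otimes w_{ij}$ on $T$, where $w_{ij}$ is the orthogonal projection of $x_iy_j^\top$ onto $T$. Here
$$\|w_{ij}\|_{\mathrm F}^2\le\|U^{\star\top}x_i\|^2\|y_j\|^2+\|x_i\|^2\|V^{\star\top}y_j\|^2\le\beta.$$
In these three cases $0\preceq H_{ij}\preceq\beta I$ and $\overline{\mathbb E}H=I$, so $\overline{\mathbb E}H^2\preceq\beta I$.

For (c), take $H_{ij}=\kappa^{-1}(x_i^\top Z^\star y_j)x_iy_j^\top$. Then $\kappa\widehat{\mathbb E}H=\mathcal A^*\mathcal AZ^\star$, $\kappa\overline{\mathbb E}H=Z^\star$ and $\|H_{ij}\|\le\mu_0rm$. Averaging first over $j$ gives
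$$\overline{\mathbb E}HH^\top\preceq m\kappa^{-2}\,\overline{\mathbb E}\big[\|Z^{\star\top}x_i\|^2x_ix_i^\top\big]\preceq\mu_0rm\,I.$$
The bound on $\overline{\mathbb E}H^\top H$ is symmetric. ∎

### C.2 Proof of Lemma 2

Let $\lambda=10^{-5}$ and $\psi(z)=z^2\mathbf 1\{z^2\ge\lambda\}$. For each integer $\ell\ge1$, set
$$s=e^{-\ell},\qquad \tau=\frac\lambda{8m\ell},\qquad b=K\min(\alpha K,\,ms).$$
On $\mathbb R^{a_1}\times\mathbb R^{a_2}$, define the Gaussian measure $\pi=\mathcal N(0,\tau I)$ and the functions
$$\phi_{ij}(\xi,\zeta)=\min\{\psi(x_i^\top\xi)\,\psi(y_j^\top\zeta),\ b\}.$$
None of these objects depends on $\Omega$ or $\Delta$.

**The event.** Put $\Phi=\frac Nb\big(\frac\ell2\widehat{\mathbb E}\phi-s^{-1/2}\,\overline{\mathbb E}\phi\big)$. Since $0\le\phi_{ij}\le b$, convexity gives $e^{\ell\phi_{ij}/(2b)}-1\le s^{-1/2}\phi_{ij}/b$. Independence of the observations then gives $\mathbb E_\Omega e^\Phi\le1$ at each $(\xi,\zeta)$. By Markov's inequality and a union bound, with probability at least $1-n^{-10}$,
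$$\mathbb E_\pi e^\Phi\le n^{10}e^\ell\qquad\text{for all }\ell\ge1.$$
We work on this event. Jensen's inequality gives $\mathbb E_\nu\Phi\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^\Phi$ for every probability measure $\nu$. Hence
$$\widehat{\mathbb E}\,\mathbb E_\nu\phi\le\frac2{\sqrt s}\,\overline{\mathbb E}\,\mathbb E_\nu\phi+\frac{2b}N\Big(\frac{\mathrm{KL}(\nu\|\pi)}\ell+12\log n\Big).\tag{11}$$

**Choosing $\nu$.** Let $\Delta\ne0$ be as in the lemma, and choose $\ell$ with $s/e<\|\Delta\|_{\mathrm F}^2\le s$. Put $u_i=\|\Delta_A^\top x_i\|^2$ and $v_j=\|\Delta_B^\top y_j\|^2$. Both are at most $\min(\alpha K,ms)$, and one of them is at most $K$. Thus $u_iv_j\le b$. Take
$$\nu=\mathcal N(0,\tau I+\Gamma),\qquad\Gamma=\operatorname{diag}(\Delta_A\Delta_A^\top,\ \Delta_B\Delta_B^\top).$$
The formula for Gaussian relative entropy gives
$$\mathrm{KL}(\nu\|\pi)=\tfrac12\big[\operatorname{tr}(\Gamma/\tau)-\log\det(I+\Gamma/\tau)\big]\le\frac s{2\tau}=\frac{4ms\ell}\lambda.\tag{12}$$
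Under $\nu$, the variables $x_i^\top\xi$ and $y_j^\top\zeta$ are independent centered Gaussians. Their variances lie in $[u_i,u_i+\tau m]$ and $[v_j,v_j+\tau m]$. Below, $\chi$ denotes a standard normal variable.

**Controlling $\mathbb E_\nu\phi$ from below.** Suppose $u_i,v_j\ge\lambda$. With $\nu$-probability at least $\mathbb P(\chi^2\ge1)^2>1/10$, we have both $(x_i^\top\xi)^2\ge u_i$ and $(y_j^\top\zeta)^2\ge v_j$, and then $\phi_{ij}\ge u_iv_j$. Every other pair satisfies $u_iv_j\le\lambda(u_i+v_j)$. So in all cases
$$u_iv_j\le\lambda(u_i+v_j)+10\,\mathbb E_\nu\phi_{ij}.\tag{13}$$

**Controlling $\mathbb E_\nu\phi$ from above.** The variance of $x_i^\top\xi$ is at most $\max\{2u_i,\lambda/(4\ell)\}$, and $\psi(z)$ is nondecreasing in $|z|$. Using $\mathbb E\chi^2e^{\chi^2/4}=2^{3/2}$,
$$\mathbb E_\nu\psi(x_i^\top\xi)\le2u_i+\frac\lambda{4\ell}\,\mathbb E\big[\chi^2\mathbf 1\{\chi^2\ge4\ell\}\big]\le2u_i+\frac\lambda{4\ell}\,2^{3/2}e^{-\ell}\le2u_i+s.$$
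The same bound holds for $y_j$ with $v_j$. Since $\overline{\mathbb E}u_i+\overline{\mathbb E}v_j=\|\Delta\|_{\mathrm F}^2\le s$, independence gives
$$\overline{\mathbb E}\,\mathbb E_\nu\phi\le\overline{\mathbb E}(2u_i+s)\cdot\overline{\mathbb E}(2v_j+s)\le9s^2.\tag{14}$$

**Combining the bounds.** We also need $\widehat{\mathbb E}(u_i+v_j)\le2s$, which follows from the two inequalities in Lemma 1(a). The calculation in C.1, with $\beta=m$ and $\theta=1$, shows that under the present hypothesis these fail with probability at most $n^{-10}/4$. The union bound above costs only $\sum_{\ell\ge1}e^{-\ell}n^{-10}<0.6\,n^{-10}$, so the total failure probability stays below $n^{-10}$. Now (11)–(14) yield
$$\|\mathcal A(\Delta_A\Delta_B^\top)\|_{\mathrm F}^2\le\widehat{\mathbb E}\,u_iv_j\le s\Big(2\lambda+180\sqrt s+\frac{80\,\alpha K^2m}{\lambda N}+\frac{240\,Km\log n}N\Big).$$
Here the third term uses $b\le\alpha K^2$ and the fourth uses $b\le Kms$. Since $\sqrt s\le2\varepsilon$, the bracket is at most $3\cdot10^{-5}$ when $C$ is large. As $s<e\|\Delta\|_{\mathrm F}^2$, the right side is at most $10^{-4}\|\Delta\|_{\mathrm F}^2$. ∎

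## D Proof of Theorem 2

Throughout, $k$ is large. Since $d/\log k\to\infty$, Bernstein's inequality shows that, with probability tending to one:

- each column contains at most $2d$ observations;
- $\mathcal I\times[k]$ contains at most $2d$ observations;
- $\mathcal I\times\mathcal J$ contains between $d/(2q)$ and $2d/q$ observations.

We also assume the conclusions of Lemma 1, whose hypothesis holds here. The matrix $W$ has one nonzero entry, and
$$\gamma_E=\frac{|\Omega\cap(\mathcal I\times\mathcal J)|}{dk}\sqrt{\alpha kq}\le2\sqrt{\frac\alpha{qk}}.$$

Write $x_i^\top A=g_1$ for $i\in\mathcal I$ and $x_i^\top A=g_0$ otherwise. Write $w_j=y_j^\top B$, so that $w_j=w_1$ on $\mathcal J$. In these coordinates,
$$S=\Big(1-\frac1k\Big)g_0^2+\frac{g_1^2}k-\frac1k\sum_jw_j^2.$$
The set $\mathcal C$ is the box $|g_0|,|g_1|\le c\sqrt\alpha$, $|w_j|\le c$, where $c=2\|A^0\|\in[1.5,3]$ by Lemma 3.

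**Limit points are stationary.** On this box, each function $(g,w)\mapsto(gw-\sqrt{n_1n_2}M_{ij})^2$ has second derivatives $O(\alpha)$, and $\|F\|_{\mathrm F}^2=O(\alpha)$. With Lemma 1(a), this gives $\|\nabla^2f\|=O(\alpha)$ on $\mathcal C$. For $\eta\le\alpha^{-2}$, the usual descent inequality therefore holds:
$$f(F^{t+1})\le f(F^t)-\frac1{2\eta}\|F^{t+1}-F^t\|_{\mathrm F}^2.$$
The steps tend to zero, so each limit point is a fixed point of the iteration. At a fixed point, every coordinate $z$ satisfies $z\,\partial_zf\le0$, and $\partial_zf=0$ if $z$ is interior to its interval.

Suppose the conclusion fails. Then some fixed point has $\|AB^\top-Z^\star\|_{\mathrm F}\le C_{\mathrm F}\gamma_E$. Since $q\ge400C_{\mathrm F}^2$, this gives
$$\Big(1-\frac1k\Big)\frac1k\sum_j(g_0w_j-1)^2+\frac1{k^2}\sum_j(g_1w_j-1)^2\le\frac\alpha{100k}=o(1).\tag{15}$$

**The coordinate $g_0$.** The first sum in (15) forces $g_0w_1\to1$ and $|g_0|\,\|B\|\to1$. Hence $|g_0|\ge1/4$ and $S=g_0^2-g_0^{-2}+o(1)$. The column counts and (15) also give
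$$\Big|g_0\,\partial_{g_0}f-\tfrac14\Big(1-\frac1k\Big)g_0^2S\Big|\le\frac2k\sum_j|g_0w_j(g_0w_j-1)|=o(1).$$
Since $g_0\partial_{g_0}f\le0$, we get $S\le o(1)$ and so $|g_0|\le1+o(1)$. Thus $g_0$ is interior, its derivative vanishes, and $S=o(1)$. Replacing $F$ by $-F$ if necessary, we conclude that $g_0$, $w_1$ and $\|B\|$ all tend to $1$.

**The coordinates $w_j$.** Suppose column $j\notin\mathcal J$ has $c_j\ge1$ observations in $\mathcal I$ and $d_j\le2d$ outside it. Then
$$0\ge Nw_j\,\partial_{w_j}f=c_j\,g_1w_j(g_1w_j-1)+d_j\,g_0w_j(g_0w_j-1)-\tfrac d4Sw_j^2.$$
Using $z(z-1)\ge-1/4$ in the middle term gives $g_1w_j(g_1w_j-1)\le d$. Hence $|g_1w_j-1|\le2\sqrt d$.

**The coordinate $g_1$.** The second sum in (15) gives $|g_1|\,\|B\|\le1+\sqrt\alpha/10$. So $|g_1|\le\sqrt\alpha/4$, and $g_1$ is interior. Therefore
$$0=N\partial_{g_1}f=\sum_{\Omega\cap(\mathcal I\times\mathcal J)}(g_1w_1-1-\sqrt\alpha)\,w_1+\sum_{\Omega\cap(\mathcal I\times\mathcal J^c)}(g_1w_j-1)\,w_j+\tfrac d4Sg_1.$$
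Recall that $\sqrt\alpha=100q\sqrt d$. The first sum is at most $-\frac d{2q}\cdot\frac{\sqrt\alpha}2=-25d^{3/2}$. The second is at most $2d\cdot2\sqrt d\cdot3=12d^{3/2}$. The last term is $o(d^{3/2})$. The right side is thus negative, a contradiction. ∎
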